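# ONLY THE GAUSSIAN FAMILY HAS SYMMETRIC OR TWO-STAGE OPTIMAL FIXED WIDTH CONFIDENCE INTERVALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A confidence interval (CI) of width $\varepsilon$ is required for the mean of a regular single parameter exponential family, with error probability at most $\delta$. For Gaussian data, the sample mean $\pm\varepsilon/2$ at a fixed sample size is optimal as $\delta\to0$. We ask whether any other family, at even one width $\varepsilon$, admits an optimal algorithm that is symmetric or non-sequential. We prove that none does. In every non-Gaussian family, a symmetric algorithm, or one with at most two sampling stages, is optimal only on a discrete set of means. Under a growth condition on the variance, we also find the exact cost of two-stage sampling and show that three stages are optimal at every mean. The number of stages needed is thus one or three, never two. The results rest on two characterizations of the Gaussian family, proved by continuing the mean function into the complex plane.

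## 1 INTRODUCTION AND LITERATURE REVIEW

Deep, Bassamboo, Juneja, and Zeevi (2022) determined the cost of a CI of fixed width $\varepsilon$ as $\delta\to0$. Let $d$ be the KL divergence, and let $[\mu^L,\mu^R]$ be the interval of width $\varepsilon$ whose endpoints have the same divergence $D(\mu)$ from the true mean $\mu$. They showed that about $\log(1/\delta)/D(\mu)$ samples are needed, and that an optimal CI converges to $[\mu^L,\mu^R]$. Their optimal algorithm is asymmetric and fully sequential. In the Gaussian family neither feature is needed. They state that symmetry is costly for most distributions, but do not identify the exceptions. We answer three questions, each for a single fixed $\varepsilon$.

a) Which families have an optimal symmetric CI?

b) Which families have an optimal CI with a fixed sample size?

c) In the remaining families, how many stages of sampling are needed, and what does it cost to use only two?

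If optimality is demanded for every $\varepsilon$, then (a) and (b) follow from a Taylor expansion at $\varepsilon=0$. A named family such as the Poisson can be checked by hand. The difficulty is to treat all families at one width. For example, symmetry at width $2h$ means that $d(\mu,\mu-h)=d(\mu,\mu+h)$ for all $\mu$. This equation has non-quadratic solutions among smooth Bregman divergences, and exponential families approximate them arbitrarily well (Section 6). Convexity and smoothness therefore cannot settle the question.

We show that the answer to both (a) and (b) is the Gaussian family alone. In each case the moment generating function must be entire, and the identity in question cannot be continued to a neighborhood of one of its complex zeros. For (c), we derive a lower bound for two-stage algorithms and match it. Together with (b), it shows that two stages never suffice outside the Gaussian family. We then give an optimal three-stage algorithm. The two algorithms require the variance to grow at most quadratically in the mean; the negative results need no such condition.

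**Brief survey of related work.** Stein and Wald (1947) proved that a fixed sample size is minimax for a Gaussian mean with known variance. Our answer to (b) is an asymptotic converse. For $\varepsilon\to0$, sequential, two-stage and three-stage CIs are all first-order efficient (Chow and Robbins 1965; Mukhopadhyay 1980; Hall 1981). Multistage CIs with guaranteed coverage appear in Chen (2008) and in Hickernell, Jiang, Liu, and Owen (2013), whose algorithm is both symmetric and two-stage. Chang and Steland (2019) study two-stage CIs at high confidence, calibrated by normal approximation.

In the regime considered here, Deep, Bassamboo, and Juneja (2025) find the least limiting width at a given sample size. Poiani, Bernasconi, and Celli (2025) extend the sequential theory to general problems with a continuum of correct answers. Neither addresses (a)–(c).

The closest precedent for (c) is Lorden (1983), who showed that three-stage hypothesis tests are asymptotically efficient whereas two-stage tests in general are not. Our three-stage design follows his pattern. For CIs, the obstruction to two stages turns out to be $D'(\mu)\ne0$, so a general answer requires (b).

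Other characterizations of the Gaussian among exponential families use medians, quantiles or p-values (Letac, Mattner, and Piccioni 2018; Piccioni, Kołodziejek, and Letac 2020; Bar-Lev and Hoessly 2026). To our knowledge, the two given here are new. Our main outside tool is a theorem of Bergweiler and Eremenko (1995).

Section 2 sets up the problem and Section 3 states the characterization. Sections 4 and 5 contain the lower bounds and the algorithms. Section 6 gives examples and Section 7 concludes. All proofs are in Section 8, and Section 9 states the results on meromorphic functions that they use.

## 2 PROBLEM DESCRIPTION

Let $\xi$ be a measure on $\mathbb R$ that is not concentrated at one point, and let $M(\theta)=\int e^{\theta x}\xi(dx)$. We assume throughout that $\Theta=\{\theta:M(\theta)<\infty\}$ is nonempty and open, that is, the family is *regular*. With $b=\log M$, the family is
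$$\mathscr P=\{e^{\theta x-b(\theta)}\xi(dx):\theta\in\Theta\}.$$
The mean function $m=b'$ maps $\Theta$ increasingly onto the interior $S$ of the convex hull of the support of $\xi$. Write $\theta(\cdot)$ for its inverse and $V(\mu)=1/\theta'(\mu)$ for the variance. The family is Gaussian exactly when $V$ is constant. The KL divergence between the members with means $\mu$ and $\lambda$ is
$$d(\mu,\lambda)=b(\theta(\lambda))-b(\theta(\mu))-\mu\,(\theta(\lambda)-\theta(\mu))=\int_\mu^\lambda\frac{s-\mu}{V(s)}\,ds. \tag{1}$$
The integral also defines $d$ when its first argument is a finite endpoint of $S$. For $\mu\in S$, regularity implies that $d(\mu,\lambda)\to\infty$ as $\lambda$ approaches either end of $S$.

Fix $\varepsilon>0$ smaller than the length of $S$. For each $\mu\in S$ there are unique $\mu^L<\mu<\mu^R=\mu^L+\varepsilon$ in $S$ with $d(\mu,\mu^L)=d(\mu,\mu^R)$. By (1), this equation says that
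$$\mu=\frac{b(w)-b(z)}{w-z},\qquad z=\theta(\mu^L),\quad w=\theta(\mu^L+\varepsilon). \tag{2}$$
In particular, every $\lambda$ with $\lambda,\lambda+\varepsilon\in S$ equals $\mu^L$ for some $\mu$. Define
$$\alpha(\mu)=\mu-\mu^L,\qquad D(\mu)=d(\mu,\mu^L).$$
The derivative of $d(\mu,\lambda)-d(\mu,\lambda+\varepsilon)$ in $\lambda$ is negative at $\mu^L$. Hence $\alpha$ and $D$ are real-analytic on $S$ by the implicit function theorem. The number $D(\mu)$ is the Chernoff information between the members with means $\mu^L$ and $\mu^R$ (see Nielsen 2013).

Under $\mathbb P_\mu$, the samples $X_1,X_2,\ldots$ are i.i.d. from the member with mean $\mu$. An *algorithm* specifies, for each $\delta\in(0,1)$, a stopping time $\tau_\delta$ and an interval $I_\delta$ of length at most $\varepsilon$, determined by the first $\tau_\delta$ samples. Write $L_\delta=\log(1/\delta)$.

**Definition 1** An algorithm has **$(\varepsilon,\delta)$-coverage** if $\mathbb P_\mu(\tau_\delta<\infty)=1$ and $\mathbb P_\mu(\mu\notin I_\delta)\le\delta$ for all $\mu$ and $\delta$. Such an algorithm is

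1. **optimal at $\mu$** if $\mathbb E_\mu[\tau_\delta]/L_\delta\to1/D(\mu)$ as $\delta\to0$;
2. **symmetric** if, for every $\mu$, the midpoint of $I_\delta$ tends to $\mu$ in $\mathbb P_\mu$-probability;
3. **$k$-stage** if it samples in at most $k$ batches, the size of each being determined by $\delta$ and the earlier batches.

Symmetry covers an interval centered at any consistent estimator. This includes the sample mean, because coverage forces $\tau_\delta\to\infty$ in probability (see the proof of Proposition 2). We call a subset of $S$ *discrete* if it has no accumulation point in $S$.

## 3 CHARACTERIZATION OF THE GAUSSIAN FAMILY

The function $\alpha$ gives the position of the optimal CI, and $D$ gives its cost. Our main result is that neither can be constant outside the Gaussian family.

**Theorem 1** For any single width $\varepsilon$, the following are equivalent.

(i) $\mathscr P$ is Gaussian.

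(ii) $\alpha$ is constant on $S$.

(iii) $D$ is constant on $S$.

Consequently, in a non-Gaussian family, the zero set of $D'$ and all level sets of $\alpha$ and $D$ are discrete.

**Remark.** Condition (iii) says that all pairs of members whose means differ by $\varepsilon$ have the same Chernoff information. Condition (ii) includes the identity $d(\mu,\mu-\varepsilon/2)\equiv d(\mu,\mu+\varepsilon/2)$ as the case $\alpha\equiv\varepsilon/2$.

## 4 LOWER BOUNDS

The next proposition is due to Deep et al. (2022) for algorithms whose endpoints converge. Poiani et al. (2025) obtain the bound without that assumption on compact parameter sets. We include a short proof of the version we need.

**Proposition 2** Every algorithm with $(\varepsilon,\delta)$-coverage satisfies $\liminf_{\delta\to0}\mathbb E_\mu[\tau_\delta]/L_\delta\ge1/D(\mu)$. If it is optimal at $\mu$, then the endpoints of $I_\delta$ tend to $\mu^L$ and $\mu^R$ in $\mathbb P_\mu$-probability.

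A two-stage algorithm must choose a second batch that is large enough whatever that batch shows. For $a\ge0$, define
$$T_a(\mu)=\inf\Big\{t\ge a:\ \{\lambda\in S: a\,d(\mu,\lambda)+(t-a)\,d(\nu,\lambda)<1\}\text{ has length}\le\varepsilon\text{ for all }\nu\in S\Big\}. \tag{3}$$
The inner set is an interval, by convexity in $\theta(\lambda)$, and it shrinks as $t$ increases.

**Theorem 3** Consider a two-stage algorithm with $(\varepsilon,\delta)$-coverage whose first batch has size $(a+o(1))L_\delta$ along some sequence $\delta\to0$. Along that sequence, for every $\mu\in S$,
$$\liminf\frac{\mathbb E_\mu[\tau_\delta]}{L_\delta}\ge T_a(\mu).$$
Moreover, $T_a(\mu)>1/D(\mu)$ whenever $D'(\mu)\ne0$ and $aD(\mu)\ne1$.

**Remark.** We have $T_0(\mu)=\sup_\nu1/D(\nu)$. A first batch of size $o(L_\delta)$ thus leaves the algorithm paying the worst-case cost at every mean. For Poisson and exponential data this supremum is infinite.

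**Corollary 4** Let $\mathscr P$ be non-Gaussian. If an algorithm with $(\varepsilon,\delta)$-coverage is symmetric or two-stage, then the set of means at which it is optimal is discrete.

## 5 OPTIMAL TWO-STAGE AND THREE-STAGE ALGORITHMS

The following assumption is used only for the results of this section. It holds for all families with bounded support, and for the Gaussian, Poisson, Gamma and negative binomial families.

**Assumption 1** There is a constant $C$ such that $V(\mu)\le C(1+\mu^2)$ on $S$.

Let $\ell>2$ solve $4\ell^2e^{1-\ell}=\delta$, and put $\ell_+=\ell+\ell^{7/8}$. Then $\ell\sim\ell_+\sim L_\delta$.

**Algorithm B2($a$), for $a>0$.** Take $n=\lceil a\ell_+\rceil$ samples, with average $x$. Let $n'\ge0$ be the least integer for which
$$J(\nu)=\{\lambda\in S: n\,d(x,\lambda)+n'd(\nu,\lambda)\le\ell\}$$
has length at most $\varepsilon$ for every $\nu\in S$. Take $n'$ new samples, with average $x'$, and report $J(x')$. If $n'=0$, the second term is absent. If $J(x')$ is empty, report any single point.

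**Algorithm B3.** Take $\lceil\ell^{3/4}\rceil$ samples, with average $x_0$. Let $\hat a$ be the point of $[1/\log\ell,\ \ell]$ nearest to $1/D(x_0)$, with $\hat a=1$ if $x_0\notin S$. Run B2($\hat a$) on new samples.

**Theorem 5** Under Assumption 1, both algorithms have $(\varepsilon,\delta)$-coverage. For every $\mu\in S$,
$$\lim_{\delta\to0}\frac{\mathbb E_\mu[\tau_\delta]}{L_\delta}=\begin{cases}T_a(\mu)&\text{for B2}(a),\\ 1/D(\mu)&\text{for B3}.\end{cases}$$

**Corollary 6** Under Assumption 1, the least number of stages of an algorithm that is optimal at every mean is one if $\mathscr P$ is Gaussian, and three otherwise.

## 6 EXAMPLES

**Exceptional means occur.** Let $\xi$ give mass $e^{-j^2/2}$ to each integer $j$. By reflection, $\alpha=\varepsilon/2$ at every point of $\frac12\mathbb Z$. Also, $D$ has period one. Take $n=\lceil\log(2/\delta)/\min D\rceil$ samples, with average $x$, and report $[x^L,x^R]$. This one-stage algorithm has coverage by the Chernoff bound, and it is optimal at the infinitely many minimizers of $D$. So "discrete" cannot be replaced by "finite" in Theorem 1 or Corollary 4.

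**Regularity is needed.** The family with $V(\mu)=e^\mu$ on $\mathbb R$ is generated by an extreme stable law of index one, and its $\Theta$ is a closed half-line (see Jørgensen 1997). By (1), $d(\mu,\mu+s)=e^{-\mu}d(0,s)$, so $\alpha$ is constant.

**Near symmetry does not imply near constant cost.** Let $h=\varepsilon/2$, and let $\omega h\approx4.4934$ be the first positive root of $\tan x=x$. Define $d_f$ by the integral in (1), with $1/V$ replaced by $f(s)=1+0.95\cos\omega s$. Since $\int_0^hs\sin\omega s\,ds=0$, direct integration gives
$$d_f(\mu,\mu-h)=d_f(\mu,\mu+h)=\frac{h^2}{2}(1-\gamma\cos\omega\mu),\qquad\gamma\approx0.527. \tag{4}$$
This is the familiar failure of mean value properties with a single radius (see Zalcman 1980). By Theorem 1, $d_f$ is not the divergence of any exponential family. It is, however, a limit of rescaled ones, which gives the following.

**Proposition 7** For every $\eta\in(0,1)$ there is a regular family with $S=\mathbb R$ such that $\sup D>3\inf D$ and $\min_\pm d(\mu,\mu\pm\varepsilon/2)\ge(1-\eta)D(\mu)$ for all $\mu$.

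## 7 CONCLUSION

At any fixed width, optimality at every mean requires asymmetry and at least three stages, unless the family is Gaussian. When the variance grows at most quadratically, three stages suffice, and $T_a$ is the exact first-order cost of using two. We do not know whether Theorem 1 has an analogue for confidence balls of one fixed radius in multi-parameter families.

## 8 PROOFS

A Gaussian family with variance $\sigma^2$ has $\alpha=\varepsilon/2$ and $D=\varepsilon^2/(8\sigma^2)$. The last sentence of Theorem 1 follows from the equivalences by analyticity. It remains to prove that (ii) and (iii) each imply (i).

Both proofs begin by showing that $S=\Theta=\mathbb R$. Then $M$ is entire, and we write $Z$ for its set of complex zeros. The function $m=M'/M$ is meromorphic in $\mathbb C$. At a zero of $M$ of multiplicity $k$, it has a simple pole with residue $k$. Since $m(\mathbb R)=\mathbb R$,
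$$m\text{ is unbounded on every neighborhood of }\infty. \tag{5}$$

### Proof of Theorem 1, (ii) implies (i)

**Step 1: reduction on the real line.** Let $\alpha\equiv p$ and $q=\varepsilon-p$. Since $\mu-p$ and $\mu+q$ lie in $S$ whenever $\mu$ does, $S=\mathbb R$. With $f=1/V$, equation (1) gives $\int_{-p}^qs f(\mu+s)\,ds=0$ for all $\mu$.

Let $\kappa$ be the unique real number with $\int_{-p}^qse^{\kappa s}ds=0$, and set
$$K(s)=e^{-\kappa s}\int_s^qre^{\kappa r}dr,\qquad F(\mu)=\int_{-p}^qK(s)f(\mu+s)\,ds.$$
The kernel $K$ is positive on $(-p,q)$, vanishes at both ends, and satisfies $K'(s)=-\kappa K(s)-s$. Integration by parts gives $F'=\kappa F$, so $F(\mu)=F(0)e^{\kappa\mu}$.

If $\kappa\ne0$, then $\int_\mu^{\mu+q/2}f$ decays exponentially at one end of $\mathbb R$. By (1), $d(0,\lambda)$ stays bounded at that end, contrary to regularity. Thus $\kappa=0$ and $p=q=h$, where $h=\varepsilon/2$. Moreover, $\theta(\mu+h)-\theta(\mu-h)\ge F(0)/\max K>0$ for all $\mu$, so $\Theta=\mathbb R$.

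**Step 2: a linear differential equation.** For real $z$, let $w(z)=\theta(m(z)+\varepsilon)$ and $u=w-z$. By (2), $b(w)-b(z)=(m(z)+h)u$. Differentiating gives
$$h\,u'=m'(z)\,u-2h. \tag{6}$$
This equation is linear, so $w$ continues analytically along every path in $\mathbb C\setminus Z$. The identity $m(w)=m(z)+\varepsilon$ persists.

**Step 3: $w$ is entire.** Fix $z_0\in Z$ of multiplicity $k$, and choose $r>0$ such that $m$ is bounded on $\{|\zeta|\le r\}$. On a small enough punctured disc around $z_0$, $|m(z)+\varepsilon|$ exceeds that bound. Hence every branch of $w$ satisfies $|w|>r$ there.

Write $z=z_0+e^{-t}$, so that a given branch becomes holomorphic in $t$ on a right half-plane. The function $\log|w/r|$ is positive and harmonic. By Harnack's inequality, $w(t)$ and $w(t+2\pi i)$ grow at most exponentially as $t\to+\infty$ through real values.

Their difference solves the homogeneous form of (6). It therefore equals $c\,e^{m(z)/h}=c\exp(ke^t/h+O(1))$, which forces $c=0$. So the branch is single-valued on the punctured disc. It is meromorphic at $z_0$ because $1/w$ is bounded. It has no pole there, since $m'$ has a double pole and the two sides of (6) would have poles of different orders.

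Thus every branch extends holomorphically across every point of $Z$. Loops around single points of $Z$ generate the fundamental group of $\mathbb C\setminus Z$, so $w$ is single-valued and entire.

**Step 4: conclusion.** The family of $-X$ also has $\alpha\equiv h$. Steps 2 and 3 applied to it show that $\tilde w(z)=\theta(m(z)-\varepsilon)$ extends to an entire function. Since $\tilde w\circ w$ is the identity, $w$ is injective and entire, hence affine. Then $u$ is affine and positive on $\mathbb R$, hence constant. By (6), $m'$ is constant. ∎

### Proof of Theorem 1, (iii) implies (i)

Let $D>0$ denote the constant value.

**Step 1: reduction on the real line.** Suppose that $\inf S$ is finite, and translate it to $0$. Then $\theta(\mu)\to-\infty$ as $\mu\downarrow0$. Put $\phi(\mu)=\mu\theta(\mu)-b(\theta(\mu))$, so that $\phi'=\theta$ and
$$D=\phi(\mu)+b(\theta(\mu^R))-\mu\,\theta(\mu^R).$$
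Since $\mu^R=\varepsilon+O(\mu)$ and $\varepsilon\in S$, we get $\phi(2\mu)-\phi(\mu)=O(\mu)$. This contradicts $\phi'\to-\infty$. The same argument applies to $\sup S$ after reflection, so $S=\mathbb R$.

By (1), $D\le\varepsilon\,(\theta(\lambda+\varepsilon)-\theta(\lambda))$ for every real $\lambda$. Thus $\Theta=\mathbb R$, and $m$ grows at most linearly on $\mathbb R$. Since $|M(\zeta)|\le M(\operatorname{Re}\zeta)$, the function $M$ has order at most two, and so does $m$.

If $Z$ is empty, Hadamard's factorization theorem shows that $b$ is quadratic, and we are done. We assume from now on that $M$ has a zero $z_0$, of multiplicity $k$, and derive a contradiction.

**Step 2: the complex form of (iii).** A *pair* on a simply connected domain $\Omega\subset\mathbb C$ consists of nonconstant holomorphic maps $z,w:\Omega\to\mathbb C\setminus Z$ with $m(w)=m(z)+\varepsilon$. Call it *balanced* if there is a holomorphic $y:\Omega\to\mathbb C\setminus Z$ such that, with $\mu=m(y)$,
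$$M(z)=e^DM(y)\,e^{\mu(z-y)},\qquad M(w)=e^DM(y)\,e^{\mu(w-y)}. \tag{7}$$
A nonconstant holomorphic change of variable preserves balance. By (1), (2) and (iii), the pair $(\theta(\lambda),\theta(\lambda+\varepsilon))$ is balanced on a small disc around $\lambda_0=m(0)$.

In a balanced pair, $w-z$ never vanishes because $\varepsilon\ne0$. Neither $y-z$ nor $w-y$ vanishes, because $e^D\ne1$. Write $\alpha=\mu-m(z)$. Logarithmic differentiation of (7) gives
$$\alpha\,z'=(y-z)\,\mu',\qquad(\varepsilon-\alpha)\,w'=(w-y)\,\mu'. \tag{8}$$
In particular $\mu$ is nonconstant, since otherwise $\alpha$ would equal both $0$ and $\varepsilon$.

**Lemma 8** (a) A pair on $\Omega$ that is balanced on some disc in $\Omega$ is balanced on $\Omega$.

(b) In a balanced pair, $\alpha$ omits the values $0$ and $\varepsilon$, and $z'$, $w'$ and $\mu'$ have the same zeros.

*Proof.* (a) On the disc, $\mu(w-z)$ is a logarithm of $M(w)/M(z)$. This logarithm extends to $\Omega$, so $\mu$ extends holomorphically to $\Omega$. Then $y=z+\alpha z'/\mu'$ extends meromorphically, and $m(y)=\mu$ persists away from the poles of $y$. Near a pole, $y$ would cover a neighborhood of $\infty$ while $m(y)=\mu$ stays bounded, contradicting (5). So $y$ is holomorphic. It avoids $Z$ because $m(y)$ is finite, and (7) persists by the identity theorem.

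(b) Suppose that $\alpha=0$ at a point where $\mu'$ vanishes to order exactly $j\ge0$. By the second equation in (8), $w'$ vanishes to order $j$. Hence $\alpha'=\mu'-m'(w)w'$ vanishes to order at least $j$, and $\alpha$ to order at least $j+1$. This contradicts the first equation in (8), whose right side has order exactly $j$. The value $\varepsilon$ is excluded in the same way, exchanging the two equations and using $\alpha'=\mu'-m'(z)z'$. The statement about zeros now follows from (8). ∎

**Step 3: a region without critical points.** For large $R$, the function $m$ has a local inverse at its pole $z_0$,
$$\psi(\lambda)=z_0+k/\lambda+O(\lambda^{-2}),\qquad|\lambda|>R.$$
Join $0$ to a point in the image of $\psi$ by a path $\Gamma$ that avoids $Z$ and the zeros of $m'$. The germ of $\theta$ at $\lambda_0$ continues along $m\circ\Gamma$ to a germ of $\psi$. The same holds along every sufficiently close path starting at $\lambda_0$. By (R1) in Section 9, the germ of $\theta(\lambda+\varepsilon)$ also continues along one such path. Applying Lemma 8(a) on a chain of discs, we obtain a balanced pair $(\psi(\lambda),w(\lambda))$ near some $\lambda_1$ with $|\lambda_1|>R$.

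Let $g=m-\varepsilon$. Let $N$ be the component of $\{\zeta\in\mathbb C:|g(\zeta)|>R\}$, poles included, that contains $w(\lambda_1)$. After the change of variable $\lambda=g(\zeta)$, the pair $(\psi(g(\zeta)),\zeta)$ is balanced near $w(\lambda_1)$. By Lemma 8(a), it is balanced on every disc in the connected set $N\setminus Z$. Its second component has derivative one, so Lemma 8(b) shows that
$$g'\text{ has no zeros in }N\setminus Z. \tag{9}$$

**Step 4: an inverse of $g$ on a half-plane.** We claim that there are a half-plane $H=\{\operatorname{Re}t>t_0\}$, with $e^{t_0}>R$, and a holomorphic $W:H\to N\setminus Z$ with $g(W(t))=e^t$, of one of the following types.

(A) $W$ is the local inverse of $g$ at a pole $w_0$, evaluated at $e^t$.

(B) $W$ is a convergent Laurent series in $e^t$ of the form $ce^t+O(1)$, with $c\ne0$.

(C) $W$ is injective on $H$.

If $N$ contains a pole, we have (A). Suppose it does not. Since $|g|=R$ on $\partial N$, the maximum principle shows that $N$ is unbounded. If $g$ is rational, it has a simple pole at $\infty$, by (5) and its linear growth on $\mathbb R$. Then $N$ contains a punctured neighborhood of $\infty$, and the local inverse there gives (B).

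Now let $g$ be transcendental, and put $A=\{R<|\lambda|<\infty\}$. By (9), $g:N\to A$ is a local homeomorphism. By (R2), the lift of a path in $A$ can fail only by tending to $\infty$ inside $N$. Such a lift defines a transcendental singularity over a point of $A$, whose small neighborhoods lie in $N$. By (9) and (R4) this singularity is direct. By (R3), all such singularities lie over a finite set $E\subset A$. Thus $g:N\setminus g^{-1}(E)\to A\setminus E$ is a covering.

Choose $t_0$ with $e^{t_0}>R$ and $E\subset\{|\lambda|<e^{t_0}\}$. Let $N'\subset N$ be a component of the preimage of $\{|\lambda|>e^{t_0}\}$. It is a connected covering of a punctured disc. If it had finite degree $j$, there would be a conformal map $\chi$ of $\{|s|>e^{t_0/j}\}$ onto $N'$ with $g(\chi(s))=s^j$. Being injective, $\chi$ has a finite limit or a pole at $\infty$. A finite limit would be a pole of $g$ in $N$. A pole would give $g(\zeta)\to\infty$ as $\zeta\to\infty$, making $g$ rational. So the covering is universal, which gives (C).

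**Step 5: a forbidden behavior.** On $H$, put $\lambda=e^t$, $z=\psi(\lambda)$ and $w=W(t)$. This pair is balanced, by Step 3 and Lemma 8(a). Primes now denote derivatives in $t$. Since $z'\ne0$, Lemma 8(b) gives $\mu'\ne0$. Define
$$\rho=\frac{\lambda-\mu}{\mu'},\qquad G=\mu\,(w-z).$$
The function $G$ is a logarithm of $M(w)/M(z)$, so
$$G'=(\lambda+\varepsilon)w'-\lambda z',\qquad\frac{\mu'}{\mu}=\frac{G'}{G}-\frac{w'-z'}{w-z}. \tag{10}$$
Unless stated otherwise, limits are taken as $t\to+\infty$ through real values. We have $z-z_0\sim k/\lambda$ and $z'\sim-k/\lambda$. By (8), $y-z=-\rho z'$, and hence
$$\frac{y-z_0}{z-z_0}=1+\rho\,(1+o(1)).$$
We claim that the following is impossible:
$$\rho\text{ has a real limit in }(-1,\infty),\quad\text{or}\quad|\rho|\to\infty\text{ and }\rho=o(\lambda). \tag{11}$$
In either case, $y\to z_0$ and $(z-z_0)/(y-z_0)\to s$ for some real $s\ge0$. Since $m(y)(y-z_0)\to k$, equation (7) gives
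$$e^D=\frac{M(z)}{M(y)}\,e^{m(y)(y-z)}\longrightarrow\big(se^{1-s}\big)^k\le1.$$
This contradicts $D>0$.

**Step 6: each type leads to a contradiction.**

*Type (A) with $w_0=z_0$.* Here $w=\psi(\lambda+\varepsilon)$. As convergent series in $1/\lambda$,
$$w-z=-k\varepsilon\lambda^{-2}+O(\lambda^{-3}),\qquad G=2\pi ij-k\varepsilon\lambda^{-1}+O(\lambda^{-2})$$
for some integer $j$. If $j=0$, then $\mu=\lambda+O(1)$ and $\mu'\sim\lambda$, so $\rho\to0$. Otherwise $\mu\sim c\lambda^2$ and $\mu'\sim2c\lambda^2$ with $c\ne0$, so $\rho\to-1/2$. Both cases fall under (11).

*Type (A) with $w_0\ne z_0$.* Let $k_1$ be the multiplicity of $w_0$ as a zero of $M$. Both $G-(k-k_1)t$ and $w-z$ are holomorphic functions of $1/\lambda$ near $0$, and the latter is nonzero at $0$.

If $k_1=k$, then $\mu$ is holomorphic in $1/\lambda$ near $0$, so $\mu'\to0$. Since $(\mu-\lambda)z'\to k$, the function $y=z+(\mu-\lambda)z'/\mu'$ has a pole at $\lambda=\infty$. But $m(y)=\mu$ is bounded there, contradicting (5).

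If $k_1\ne k$, put $c=(k-k_1)/(w_0-z_0)$. Then $\mu\sim ct$ as $\operatorname{Re}t\to\infty$, uniformly in $\operatorname{Im}t$. For positive integers $j$, let $t_j=2\pi ij+\operatorname{Log}(2\pi ijc)$, with the principal logarithm. Then $\operatorname{Re}t_j\to\infty$ and $e^{t_j}\sim ct_j$. Therefore
$$e^{-t_j}\,\alpha(t_j+\zeta)\to1-e^\zeta$$
locally uniformly in $\zeta$. By Hurwitz's theorem, $\alpha$ has a zero in $H$. This contradicts Lemma 8(b).

*Type (B).* We have $w\sim w'\sim c\lambda$. By (10), $G'\sim c\lambda^2$, so $G\sim c\lambda^2/2$. Hence $\mu\sim\lambda/2$ and $\mu'/\mu\to1$. Thus $\rho\to1$, which falls under (11).

*Type (C).* The function $W$ is injective and omits $z_0$ on the disc of radius $t-t_0$ around $t$. Bieberbach's inequality and Koebe's one-quarter theorem give
$$\left|\frac{W''}{W'}\right|\le\frac4{t-t_0},\qquad\left|\frac{W'}{W-z_0}\right|\le\frac4{t-t_0}. \tag{12}$$
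Integrating, both $|W'|$ and $|W-z_0|$ lie between positive constant multiples of $t^{-4}$ and $t^4$. Since $z-z_0$ and $z'$ are exponentially small, $w-z\sim W-z_0$ and $w'-z'\sim W'$.

Let $P=\lambda W'$. By (10) and (12), $G'\sim P$ and $P'\sim P$. Hence $|(G-P)'|=o(|P|)$ and $|P|'\sim|P|\to\infty$. Integration gives $G\sim P$, and so
$$\mu\sim\frac{\lambda W'}{W-z_0},\qquad\frac{\mu'}{\mu}\to1.$$
It follows that $|\mu|\to\infty$ and $\mu/\lambda\to0$. Thus $\rho\sim\lambda/\mu$, so $|\rho|\to\infty$ and $\rho=o(\lambda)$. This falls under (11).

All types are impossible. Hence $M$ has no zeros, and $\mathscr P$ is Gaussian. ∎

### Proofs of the lower bounds

We use the following consequence of (1):
$$d(x,\lambda)=d(x,\mu)+d(\mu,\lambda)-(x-\mu)\,(\theta(\lambda)-\theta(\mu)). \tag{13}$$
The next lemma is a standard change of measure.

**Lemma 9** Under $\mathbb Q$, let the samples be independent members of $\mathscr P$, the first $(a+o(1))L_\delta$ with mean $\mu$ and the rest with mean $\nu$. Suppose that $t\ge a$ and $a\,d(\mu,\lambda)+(t-a)\,d(\nu,\lambda)<1$. Then every algorithm with $(\varepsilon,\delta)$-coverage satisfies $\mathbb Q(\tau_\delta\le tL_\delta,\ \lambda\notin I_\delta)\to0$.

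*Proof.* Choose $c$ strictly between $a\,d(\mu,\lambda)+(t-a)\,d(\nu,\lambda)$ and $1$. Let $\Lambda_n$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_\lambda$ after $n$ samples. Under $\mathbb Q$, its increments are independent, with bounded variances and with means $d(\mu,\lambda)$ or $d(\nu,\lambda)$. By Kolmogorov's inequality, $\max_{n\le tL_\delta}\Lambda_n\le cL_\delta$ with probability tending to one. Finally,
$$\mathbb Q(\tau_\delta\le tL_\delta,\ \Lambda_{\tau_\delta}\le cL_\delta,\ \lambda\notin I_\delta)\le e^{cL_\delta}\,\mathbb P_\lambda(\lambda\notin I_\delta)\le\delta^{1-c}.\qquad∎$$

**Proof of Proposition 2** Use Lemma 9 with $a=0$ and $\nu=\mu$. If $t<1/D(\mu)$, then $t\,d(\mu,\lambda)<1$ at two points more than $\varepsilon$ apart. The interval $I_\delta$ misses at least one of them, so $\mathbb P_\mu(\tau_\delta\le tL_\delta)\to0$. This proves the bound.

If the algorithm is optimal at $\mu$, this estimate and the convergence of the expectation imply that $\tau_\delta/L_\delta\to1/D(\mu)$ in probability. For $\lambda\in(\mu^L,\mu^R)$, choose $t>1/D(\mu)$ with $t\,d(\mu,\lambda)<1$. Lemma 9 then gives $\mathbb P_\mu(\lambda\notin I_\delta)\to0$. As $I_\delta$ has length at most $\varepsilon$, its endpoints converge as claimed. ∎

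**Proof of Theorem 3** The bound is immediate if $T_a(\mu)=a$. Otherwise let $a\le t<T_a(\mu)$. By (3), there is a $\nu$ for which the hypothesis of Lemma 9 holds at two points more than $\varepsilon$ apart. Let $\mathbb Q$ switch from $\mu$ to $\nu$ at the end of the first batch. Then $\mathbb Q(\tau_\delta\le tL_\delta)\to0$. The first batch determines $\tau_\delta$, so $\tau_\delta$ has the same law under $\mathbb Q$ and $\mathbb P_\mu$. The bound follows.

For the last claim, put $t=1/D(\mu)$. The case $a>t$ is immediate, so let $a<t$, and set $\bar\mu=(a\mu+(t-a)\nu)/t$. By (13),
$$a\,d(\mu,\lambda)+(t-a)\,d(\nu,\lambda)=t\,d(\bar\mu,\lambda)+a\,d(\mu,\bar\mu)+(t-a)\,d(\nu,\bar\mu).$$
At both $\lambda=\bar\mu^L$ and $\lambda=\bar\mu^R$, the right side equals
$$1+(t-a)\,D'(\mu)\,(\nu-\mu)+O\big((\nu-\mu)^2\big).$$
Since $D'(\mu)\ne0$, this is less than one for a suitable $\nu$. The strict inequalities survive a small increase in $t$ and a small outward move of the two points. Hence $T_a(\mu)>t$. ∎

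**Proof of Corollary 4** If a symmetric algorithm is optimal at $\mu$, then $\alpha(\mu)=\varepsilon/2$ by Proposition 2. For a two-stage algorithm, choose a sequence $\delta\to0$ along which the first batch size divided by $L_\delta$ tends to some $a\in[0,\infty]$. If $a=\infty$, the algorithm is optimal nowhere. Otherwise, Theorem 3 confines its optimality to $\{D'=0\}\cup\{aD=1\}$. All these sets are discrete by Theorem 1. ∎

### Proofs for the algorithms and the example

**Proof of Theorem 5**

**a) Termination and width.** Let $v$ be the supremum of $V$ on the interval $\{\lambda:n\,d(x,\lambda)\le\ell\}$. Suppose that two points of this interval are more than $\varepsilon$ apart. For any $\nu$, one of them lies on the opposite side of their midpoint from $\nu$, and (1) gives $d(\nu,\lambda)>\varepsilon^2/(8v)$ at that point. Hence $n'\le\lceil8v\ell/\varepsilon^2\rceil$.

For $s\in S$ with $|s|\ge2(1+|x|)$, Assumption 1 gives $|s-x|/V(s)\ge1/(4C|s|)$. By (1), every point of the interval therefore satisfies $|\lambda|\le2(1+|x|)e^{4C\ell/n}$, and $v<\infty$. For small $\delta$, both algorithms have $\ell/n\le\log\ell$. Thus, for some constant $C_1$,
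$$\tau_\delta\le C_1\ell^{C_1}(1+x^2). \tag{14}$$

The width constraint also holds when $x'$ is an endpoint of $S$. Indeed, any two points of $J(x')$ lie in $J(\nu)$, where $\nu$ is whichever of the two is nearer to $x'$.

**b) Coverage.** Let $Y=n\,d(x,\mu)$ and $Y'=n'd(x',\mu)$. By the Chernoff bound, each exceeds $u$ with probability at most $2e^{-u}$, conditionally on the earlier batches. The conditional moment generating function of each, evaluated at $1-1/\ell$, is therefore at most $2\ell$. By Markov's inequality,
$$\mathbb P_\mu(\mu\notin I_\delta)\le\mathbb P_\mu(Y+Y'>\ell)\le4\ell^2e^{1-\ell}=\delta.$$

**c) Expected sample size.** Let $\mathscr G$ be the event that $|x-\mu|\le\ell^{-1/4}$ and, for B3, also $|x_0-\mu|\le\ell^{-1/4}$. For small $\delta$, the Chernoff bound gives $\mathbb P_\mu(\mathscr G^c)\le4e^{-c\ell^{1/4}}$ with $c>0$. Since $\mathbb E_\mu[x^4]\le\mathbb E_\mu[X_1^4]$, inequality (14) and the Cauchy–Schwarz inequality give $\mathbb E_\mu[\tau_\delta;\mathscr G^c]\to0$.

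For B3, put $a=1/D(\mu)$, and note that $T_a(\mu)=a$. On $\mathscr G$, both algorithms have $n=a\ell_+(1+O(\ell^{-1/4}))$.

As a function of $\theta(\lambda)$, $d(\mu,\lambda)$ is strictly convex with minimum zero. Hence $|\theta(\lambda)-\theta(\mu)|\le C_2(1+d(\mu,\lambda))$ for a constant $C_2$ depending on $\mu$. By (13), on $\mathscr G$ and uniformly in $\lambda$,
$$d(x,\lambda)\ge d(\mu,\lambda)-C_2\ell^{-1/4}\big(1+d(\mu,\lambda)\big).$$

Take $t>T_a(\mu)$ and $n^*=\lceil(t-a)\ell_+\rceil$. On $\mathscr G$, the inequality $n\,d(x,\lambda)+n^*d(\nu,\lambda)\le\ell$ implies
$$a\,d(\mu,\lambda)+(t-a)\,d(\nu,\lambda)\le\frac1{1+\ell^{-1/8}}+O(\ell^{-1/4})<1$$
for small $\delta$, uniformly in $\nu$ and $\lambda$. By (3), $n'\le n^*$. So $\tau_\delta\le(t+o(1))L_\delta$ on $\mathscr G$. Letting $t\downarrow T_a(\mu)$ gives the upper bounds. Theorem 3 and Proposition 2 give the matching lower bounds. ∎

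**Proof of Corollary 6** In the Gaussian family with variance $\sigma^2$, take $\lceil8\sigma^2\log(2/\delta)/\varepsilon^2\rceil$ samples and report their average $\pm\varepsilon/2$. This has coverage and is optimal at every mean. For the other families, combine Corollary 4 and Theorem 5. ∎

**Proof of Proposition 7** Let $\varphi''=f$, and consider the family generated by $e^{-j\varphi(x)}dx$ for a large integer $j$. It has $\Theta=S=\mathbb R$. For the member with mode $x_0$, the density of $u=\sqrt j\,(X-x_0)$ is proportional to
$$\exp\big(-f(x_0)u^2/2+O(|u|^3/\sqrt j)\big),$$
uniformly in $x_0$. This expression is at most $e^{-u^2/40}$, because $f\ge0.05$. By dominated convergence, the mean is $x_0+o(1)$ and $j$ times the variance is $1/f(x_0)+o(1)$, uniformly in $x_0$. Hence $jV(\mu)f(\mu)\to1$ uniformly in $\mu$.

By (1), $d/(jd_f)\to1$ uniformly off the diagonal. Also,
$$D(\mu)=\max_{\mu-\varepsilon\le\lambda\le\mu}\min\{d(\mu,\lambda),\,d(\mu,\lambda+\varepsilon)\}.$$
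So $D(\mu)/j$ and $d(\mu,\mu\pm h)/j$ all converge uniformly to the right side of (4). Since $(1+\gamma)/(1-\gamma)>3$, any sufficiently large $j$ works. ∎

## 9 RESULTS USED FROM COMPLEX ANALYSIS

Let $g$ be a nonconstant meromorphic function in $\mathbb C$. A *transcendental singularity* over $\lambda\in\mathbb C$ is a nested choice of components $U(r)$ of $\{|g-\lambda|<r\}$, for $r>0$, with empty intersection. The sets $U(r)$ are its neighborhoods. It is *direct* if $g$ omits $\lambda$ on some $U(r)$, and *indirect* otherwise.

**(R1)** (Gross's star theorem; see Nevanlinna 1970, Chapter XI.) Every holomorphic germ of $g^{-1}$ continues analytically along almost every ray from its center. By polygonal approximation, given a path from that center, the germ continues along paths with the same starting point that are arbitrarily close to it in the uniform distance.

**(R2)** (See Eremenko 2021, Section 1.) Suppose that a germ of $g^{-1}$ continues along a path in $\mathbb C$ up to, but not including, its endpoint $\lambda$. Then the lifted curve either ends at a critical point of $g$, or tends to $\infty$ and defines a transcendental singularity over $\lambda$. In the second case, each neighborhood of the singularity contains a tail of the curve.

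**(R3)** (Denjoy–Carleman–Ahlfors theorem; see Eremenko 2021, Theorem 1.) If $g$ is transcendental of finite order, it has only finitely many direct singularities.

**(R4)** (Bergweiler and Eremenko 1995, Theorem 1.) If $g$ is transcendental of finite order, every neighborhood of an indirect singularity contains a critical point of $g$.
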